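# Minimum range balanced cuts in highly connected graphs: near-linear expected time for random edge weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a connected undirected multigraph with $n$ vertices and $m$ weighted edges, the minimum range balanced cut problem asks for a bisection that minimizes the difference between the largest and the smallest weight in the cut. The fastest known algorithm takes $O(m+n^2\log n)$ time. The graph partitioning heuristic that motivates the problem, however, solves it only for random weights. We give an exact algorithm which, for weights in uniformly random order, takes $O(m+n^{1+1/\lceil\lambda/2\rceil}\log^{12}n)$ expected time on every $\lambda$-edge-connected graph. Its expected time is $O(m+n\log^{12}n)$ if $\lambda=\Omega(\log n)$ or if the graph has constant edge expansion. We also show that, under the randomized Strong Exponential Time Hypothesis, arbitrary weights admit no $O(n^{2-\varepsilon})$ time algorithm, even on graphs with $\lambda=\Theta(\log n)$ and $m=O(n\log n)$.

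## 1. Introduction

This paper asks whether random edge weights make a minimum range cut easier to compute. For balanced cuts in highly connected graphs, we show that they save almost a factor of $n$.

Let $G=(V,E)$ be a connected undirected multigraph with $m$ edges and an even number $n\geqslant4$ of vertices. The cut associated with a partition $(X,V-X)$ is *balanced* if $|X|=n/2$. Given distinct edge weights $w(\cdot)$, the *range* of an edge set is its largest weight minus its smallest weight. We say that the weights are in *random order* if $m$ arbitrary distinct numbers are assigned to the edges by a uniformly random bijection. This covers independent weights from any common continuous distribution. The graph itself is not random. We assume that weights can be added, subtracted and compared in unit time.

Dai, Imai, Iwano, Katoh, Ohtsuka and Yoshimura [5] look for small cuts by repeatedly drawing uniform weights and computing a cut of minimum range. For unconstrained cuts, an iteration takes $O(m+n\log n)$ time [14]. For graph partitioning, which they discuss in their conclusion, an iteration is much more expensive. Dai, Imai, Iwano and Katoh [4] found a minimum range balanced cut in $O(m+n^{2.5})$ time, and Eppstein [6] improved this to $O(m+n^2\log n)$ by maintaining subset sums dynamically. In contrast, the bottleneck version [10], which minimizes only the largest weight, can be solved in near-linear time [15]. We know of no $O(m+n^{2-\varepsilon})$ bound for the range version, and of no analysis that exploits random weights.

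Our algorithm is always correct, and for weights in random order its expected time is $O(m+\nu n\log^{12}n)$. The parameter $\nu$ is defined as follows. An edge set $D$ *halves* $G$ if every component of $G-D$ has at most $n/2$ vertices. Let $\pi(x)$ be the probability that $D$ halves $G$ when each edge belongs to $D$ independently with probability $x$, and put
$$\nu=\sup_{0<x\leqslant1}\pi(x)/x .$$
Since a halving set meets every spanning tree, $1\leqslant\nu<n$. We prove two further bounds.

(1) If some $\lambda$-edge-connected subgraph contains more than half of the vertices, then $\nu=O(n^{1/\lceil\lambda/2\rceil})$. The exponent of $n$ in the running time is therefore $3/2$ already for $\lambda=3$, and it is $1$ for $\lambda=\Omega(\log n)$.

(2) If every halving set has at least $\beta$ edges, then $\nu=O(1+n/\beta)$.

These bounds give no improvement on a path or a simple cycle. The heuristic, however, is free to replace each edge by $\lceil\log_2n\rceil$ parallel edges before drawing the weights, since this does not change the minimum bisections. With this modification, an iteration takes near-linear expected time on every connected graph.

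Second, we show that the randomness of the weights is needed. Under the Strong Exponential Time Hypothesis (SETH) for randomized algorithms, the exponent 2 in Eppstein's bound is optimal for arbitrary weights. This holds even on graphs for which our algorithm becomes near-linear once the same weights are shuffled. The proof is a reduction from a theorem of Abboud, Bringmann, Hermelin and Shabtay [1].

Several of our ingredients are known. The sliding window goes back to Martello et al. [16], the use of two spanning trees to [14], and the reduction to dynamic subset sums to [4, 6]. Eppstein's structure supports insertions and deletions in time nearly linear in the largest target. Saleh and Seddighin [17] obtain sublinear time for insertions only. We store subset sums as arithmetic progressions with a common difference. Such a representation also appears in the recent static algorithm of Jin and Mao [12], and our bound on its size follows directly from an inequality of Gyarmati, Matolcsi and Ruzsa [9]. We use it to process a long block of insertions and deletions at the cost of one static computation. We then show that few blocks suffice under random weights.

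Section 2 presents the algorithm, and Section 3 analyzes it for weights in random order. Section 4 proves the lower bound. Section 5 concludes with open problems.

## 2. New approach to the minimum range balanced cut problem

An edge set $D$ contains a balanced cut if and only if some of the component sizes of $G-D$ add up to $n/2$. As $D$ slides through the sorted list of edges, we obtain $O(n)$ subset sum instances, each differing slightly from the previous one. The key idea is that an instance with many items is cheap to update.

### 2.1. Subset sums with many items

For a multiset $A$ of positive integers, called *items*, let $\Sigma(A)$ be the set of its subset sums. A *$d$-run* of a finite set $S$ of integers is a maximal arithmetic progression with difference $d$ contained in $S$. Let $\mathit{runs}_d(S)$ be the number of $d$-runs.

**Lemma 1.** *If the items of $A=\{d_1,\dots,d_k\}$ have total at most $n$, then*
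$$\sum_{i=1}^k \mathit{runs}_{d_i}(\Sigma(A))\leqslant(n+1)\ln(n+1).$$

**Proof.** Let $S$ be the sumset of $k$ finite nonempty sets of integers, and let $S_i$ be the sumset with the $i$th summand omitted. Then $|S|^{k-1}\leqslant\prod_i|S_i|$ by [9, Theorem 1.2]; the case $k=1$ is trivial. We take the summands $\{0,d_i\}$, so that $S=\Sigma(A)$.

Both $S_i$ and $S_i+d_i$ are contained in $S$. Hence the last element of each $d_i$-run lies in $S\setminus S_i$. Using $1-y\leqslant\ln(1/y)$, we have
$$\sum_i \mathit{runs}_{d_i}(S)\leqslant|S|\sum_i\Bigl(1-\frac{|S_i|}{|S|}\Bigr)\leqslant|S|\sum_i\ln\frac{|S|}{|S_i|}\leqslant|S|\ln|S|.$$
Finally, $|S|\leqslant n+1$. $\square$

**Lemma 2.** *Let $A_1,\dots,A_q$ be multisets with totals at most $n$, each obtained from the previous one by at most two deletions and two insertions. Suppose that $|A_1|=k\geqslant1$ and $q\leqslant\lceil k/4\rceil$. Given $A_1$ and the changes, we can find all $i$ with $n/2\in\Sigma(A_i)$ in $O(n\log^2n)$ expected time.*

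**Proof.** We regard equal items as distinct individuals. Let $B$ consist of the items of $A_1$ that are never deleted. Since $q-1<k/4$, we have $|B|>k/2$, and fewer than $k$ other items ever occur.

Compute $\Sigma(B)$ in $O(n\log^2n)$ time by divide and conquer with the fast Fourier transform [15, Theorem 2.7]. Choose an item $d$ of $B$ uniformly at random. From now on, represent each set by its list of $d$-runs, sorted by residue modulo $d$ and then by first element. The list of $\Sigma(B)$ is obtained in $O(n)$ time.

Inserting an item $c$ replaces a set $S$ by $S\cup(S+c)$. Adding $c$ rotates the residues cyclically, so the shifted list is sorted again by moving a suffix to the front. We then merge the two lists, joining runs that overlap or abut. This takes $O(\mathit{runs}_d(S))$ time.

Deletions are avoided by the standard offline method. Build a balanced binary tree with leaves $1,\dots,q$. Each item outside $B$ is present during an interval of indices, and we store it at the $O(\log n)$ nodes whose subtrees partition that interval. Traverse the tree depth first, starting from $B$. On entering a node we insert its items, and on leaving it we return to the saved list. At leaf $i$ the list represents $\Sigma(A_i)$, and we scan it for $n/2$.

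There are $O(k\log n)$ insertions and scans. Each concerns a multiset $A'$ that does not depend on $d$ and satisfies $B\subseteq A'\subseteq A_i$ for some $i$. By Lemma 1 applied to $A'$, the expected length of its list is at most
$$(n+1)\ln(n+1)/|B|=O((n\log n)/k).$$
The lemma follows. $\square$

### 2.2. The algorithm

A *window* is a set of edges that are consecutive in the order of weights. Let $H$ be the union of the minimum and the maximum spanning tree. The edges lighter than a given value have the same components as their intersection with the minimum spanning tree, and symmetrically for heavier edges. Hence $G-D$ and $H-D$ have the same components for every window $D$. Also, the lightest and the heaviest edge of every cut lie in $H$ [14].

To test whether some balanced cut has range at most $r\geqslant0$, we move the interval $[y,y+r]$ from left to right. An edge $e$ enters the window at $y=w(e)-r$ and leaves it at $y=w(e)$. In a tie, the entering edge goes first. We call each such event a *step*, and the whole sequence the *sweep* for $r$. Every nonempty window of the sweep has range at most $r$. Conversely, an edge set of range at most $r$ is contained in the window just before its lightest edge leaves.

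A step is *effective* if it changes the components of $G-D$, where $D$ is the current window. Only edges of $H$ give effective steps, so there are fewer than $4n$ of them. Each merges two components or splits one into two. The test is shown in Fig. 1.

**Procedure** *Test-Range*$(r)$

```
(1)    Compute the changes made by the effective steps 1, ..., U of the sweep.
       Let A_i denote the multiset of component sizes after effective step i.
(2)    i := 1;
(3)    while i <= U do
(3.1)      if max A_i > n/2 then i := i + 1
           else
(3.2)          q := min{ ceil(|A_i|/4), U - i + 1 };
(3.3)          Apply Lemma 2 to A_i, ..., A_{i+q-1};  i := i + q;
       end
(4)    return an index found in (3.3), or "no" if there is none;
```

Fig. 1. Algorithm Test-Range.

The test is correct, because a multiset with total $n$ and an item larger than $n/2$ has no subset with sum $n/2$. We call an execution of (3.3) a *phase*, and say that it *starts* at effective step $i$. Let $P$ be the maximum number of phases over all $r\geqslant0$. It depends on the weights, but not on the random choices of the algorithm.

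**Lemma 3.** *For any fixed distinct weights, we can find a minimum range balanced cut in $O(m+(1+P)\,n\log^3n)$ expected time.*

**Proof.** We construct $H$ and sort its edges in $O(m+n\log n)$ time. Step (1) takes $O(n\log^2n)$ time by dynamic connectivity on $H$, with component sizes maintained [11]. For (3.1), we keep the current multiset in a search tree. Thus a test takes $O((1+P)n\log^2n)$ expected time.

The optimal range is one of the $O(n^2)$ nonnegative differences of weights in $H$. A difference of given rank can be selected in $O(n)$ time [7], so binary search finds the optimum with $O(\log n)$ tests. For the index $i$ returned at the optimum, we recompute $\Sigma(A_i)$ by divide and conquer and trace the sum $n/2$ down the recursion tree. This gives the components that form one side of the cut. $\square$

## 3. Probabilistic analysis

A phase advances by a number of effective steps proportional to the current number of components. To bound $P$, we shall show that slightly shrinking a window is unlikely to destroy almost all of the components. Throughout this section, $L=\ln n>1$ and $R_0=2^{12}L^4$.

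### 3.1. The number of components

Consider any multigraph with at most $n$ vertices, not necessarily connected. Let its edges arrive at independent exponential times of rate 1. This is Karger's contraction process [13] in continuous time. At time $t$, each edge is missing independently with probability $\exp(-t)$.

Let $K(t)$ be the number of components formed by the edges that have arrived, and let $W(t)$ be the number of edges joining different components. Put $F(t)=\mathbb E\,K(t)$. Then $1\leqslant F(t)\leqslant n$ and
$$F'(t)=-\mathbb E\,W(t).\tag{1}$$
Since $W$ is nonincreasing, $F$ is convex.

**Lemma 4.** *For $t>0$ and $0<\delta\leqslant1$, we have $F((1-\delta)t)\leqslant n^{\sqrt\delta}F(t)$.*

**Proof.** Let $0<s\leqslant t$, and let $X$ run over the components at time $t-s$. If $\deg X$ edges leave $X$, then $X$ is still a component at time $t$ with probability $\exp(-s\deg X)$. We have $\mathbb E\sum_X1=F(t-s)$ and, by (1), $\mathbb E\sum_X\deg X=-2F'(t-s)$. Jensen's inequality therefore gives
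$$F(t)\geqslant\mathbb E\sum_X\exp(-s\deg X)\geqslant F(t-s)\exp\Bigl(\frac{2sF'(t-s)}{F(t-s)}\Bigr).$$
In terms of $g(s)=\ln(F(t-s)/F(t))$, this says that $g(s)\leqslant2sg'(s)$. Hence $g(s)/\sqrt s$ is nondecreasing, and $g(\delta t)\leqslant\sqrt\delta\,g(t)\leqslant\sqrt\delta\ln n$. $\square$

In particular,
$$F((1-L^{-2})t)\leqslant3F(t).\tag{2}$$

**Lemma 5.** *If $t>0$ and $R\geqslant\max\{F(t),R_0\}$, then*
$$\Pr\{|K(t)-F(t)|>R/2\}\leqslant n^{-3}.$$

**Proof.** We first bound the variance. Let $p=1-\exp(-t)\leqslant t$. Changing the state of an edge $e$ changes $K(t)$ by one if the other arrived edges do not connect the ends of $e$, and by zero otherwise. Let $\theta_e$ be the probability of the first case. The Efron–Stein inequality [3, Theorem 3.1] gives
$$\operatorname{Var}K(t)\leqslant p(1-p)\sum_e\theta_e=p\,\mathbb E\,W(t)\leqslant t|F'(t)|.$$
By convexity and (2), $L^{-2}t|F'(t)|\leqslant F((1-L^{-2})t)-F(t)\leqslant2F(t)$. Thus
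$$\operatorname{Var}K(t)\leqslant2L^2F(t).\tag{3}$$

Now reveal the states of the edges at time $t$ one by one. Let $M_i$ be the conditional expectation of $K(t)$ after $i$ edges. This martingale starts at $F(t)$, ends at $K(t)$, and has increments of absolute value at most 1. Conditioning amounts to contracting some edges and deleting others, and (3) holds for every multigraph with at most $n$ vertices. Hence the conditional variance of $K(t)$ after $i$ edges is at most $2L^2M_i$.

Put $h=4L\sqrt R$ and $z=\lfloor R/(4h)\rfloor$. Since $\sqrt R\geqslant64L^2$, we have $z\geqslant\lfloor4L\rfloor\geqslant3L$. Let $\sigma_0=0$, and let $\sigma_{j+1}$ be the first $i>\sigma_j$ with $|M_i-M_{\sigma_j}|\geqslant h$, or $\infty$ if there is none. If $j\leqslant z$ and $\sigma_j$ is finite, then
$$|M_{\sigma_j}-F(t)|\leqslant2hj\leqslant R/2 .$$
In that case, Kolmogorov's maximal inequality shows that, given the history up to $\sigma_j$, the probability that $\sigma_{j+1}$ is finite is at most $2L^2(3R/2)/h^2<1/4$. So $\sigma_z$ is finite with probability at most $4^{-z}\leqslant n^{-3}$. If it is infinite, then $|K(t)-F(t)|\leqslant2h(z-1)+h\leqslant R/2$. $\square$

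**Lemma 6.** *Let $t>0$ and $(1-L^{-2})t\leqslant t'\leqslant t$. Under any coupling of $K(t')$ and $K(t)$, we have $K(t')\leqslant5R_0K(t)$ with probability at least $1-2n^{-3}$.*

**Proof.** By (2), we may apply Lemma 5 at time $t'$ with $R=3\max\{F(t),R_0\}$. Thus $K(t')\leqslant5\max\{F(t),R_0\}$ except with probability $n^{-3}$. If $F(t)\leqslant R_0$, this suffices because $K(t)\geqslant1$. Otherwise Lemma 5 gives $K(t)\geqslant F(t)/2$ except with probability $n^{-3}$, and then $K(t')\leqslant10K(t)$. $\square$

### 3.2. The number of phases

We generate the random order by giving the edges independent uniform *labels* in $[0,1]$ and assigning the weights in the order of the labels. For an interval $I\subseteq[0,1]$, let $E(I)$ be the set of edges with labels in $I$, and let $k(I)$ be the number of components of $G-E(I)$. If $I$ has length $|I|>0$, then $k(I)$ is distributed as $K(\ln(1/|I|))$, and $E(I)$ halves $G$ with probability $\pi(|I|)$.

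The windows before and after a step differ in one edge. Let $a$ and $b$ be the smallest and the largest label in the larger of the two, and call $(a,b)$ the *position* of the step. A leaving edge has label $a$, and an entering edge has label $b$. Both coordinates are nondecreasing along a sweep.

With a square $Q=[a_0,a_1]\times[b_1,b_0]\subseteq[0,1]^2$, where $a_0\leqslant b_0$, we associate the intervals
$$I^+=[a_0,b_0],\qquad I^-=(a_1,b_1).$$
The second is empty if $a_1\geqslant b_1$. If a step has its position in $Q$, then both of its windows contain $E(I^-)$ and are contained in $E(I^+)$.

**Lemma 7.** *For every $r$, at most $9k(I^+)/k(I^-)$ phases start at steps with positions in $Q$. No phase does so unless $E(I^+)$ halves $G$.*

**Proof.** A phase starts only at a halving window, and every superset of a halving set halves $G$. This proves the second assertion.

Suppose that $e$ leaves in an effective step with position $(a,b)\in Q$. Its ends lie in different components of $G-E([a,b])$, and hence of $G-E([a,b_0])$. Therefore, if the edges of $E(I^+)$ are put back into $G-E(I^+)$ in increasing order, then $e$ joins two components. At most $k(I^+)-1$ edges do so. Using the decreasing order for entering edges, we see that at most $2(k(I^+)-1)$ effective steps have positions in $Q$.

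These effective steps are consecutive, because both coordinates are monotone. After each of them there are at least $k(I^-)$ components, so the starts of phases among them are at least $k(I^-)/4$ effective steps apart. The number of starts is thus at most
$$1+8k(I^+)/k(I^-)\leqslant9k(I^+)/k(I^-).\qquad\square$$

Notice that this bound depends only on the labels. It therefore applies to the values of $r$ that the binary search chooses adaptively.

**Lemma 8.** *For weights in random order, $\mathbb E\,P=O((\nu\log n+\log m)\log^8n)$.*

**Proof.** Let $N=\lceil16L^2\rceil$. For $j\geqslant1$, divide $[0,1]^2$ into squares of side $\eta_j=2^{-j}/N$, called squares of *level* $j$. Writing $x=b-a$ for a point $(a,b)$, we select the following squares.

(i) For $1\leqslant j\leqslant\lceil\log_2n\rceil$, the squares of level $j$ that contain a point with $2^{-j-1}<x\leqslant2^{-j}$. There are $O(2^jN^2)$ for each $j$.

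(ii) For $1\leqslant j\leqslant\lceil\log_2(mn)\rceil$, the squares of level $j$ that contain a point with $2^{-j-1}<1-x\leqslant2^{-j}$. Such a point has $a\leqslant2^{-j}$ and $1-b\leqslant2^{-j}$, so there are $O(N^2)$ for each $j$.

(iii) In the grid of side $1/n$, the $O(n)$ squares that contain a point with $0\leqslant x\leqslant1/n$.

A position outside all these squares has $a\leqslant1-x\leqslant1/(mn)$. Some label is this small with probability at most $1/n$. Since $P<4n$, this event contributes $O(1)$ to $\mathbb E\,P$. It remains to sum the expectations of the bounds in Lemma 7.

Consider a square of type (i) or (ii). Take a point in it as in the definition, and put $y=\min\{x,1-x\}$. Then
$$2\eta_j\leqslant4y/N\leqslant x/4,\qquad |I^-|\leqslant x\leqslant|I^+|=|I^-|+2\eta_j .$$
Hence $|I^-|\geqslant x/2$ and $|I^+|\leqslant2x$. Let $t=\ln(1/|I^-|)$ and $t'=\ln(1/|I^+|)$. Since $t\geqslant1-x$ and $y\leqslant2x(1-x)$, we have
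$$0\leqslant t-t'\leqslant\frac{2\eta_j}{|I^-|}\leqslant\frac{8y}{Nx}\leqslant\frac{16(1-x)}{N}\leqslant\frac t{L^2}.$$
By Lemma 6, the ratio $k(I^+)/k(I^-)$ is at most $5R_0$ except with probability $2n^{-3}$. It is always at most $n$. The expected contribution of the square is therefore at most
$$45R_0\,\pi(|I^+|)+18n^{-2}.$$
For type (i), we use $\pi(|I^+|)\leqslant2^{1-j}\nu$ and obtain a total of $O(N^2R_0\,\nu\log n)$. For type (ii), we use $\pi\leqslant1$ and obtain $O(N^2R_0\log(mn))$.

A square of type (iii) has $|I^+|\leqslant3/n$, and it contributes nothing if $|I^+|=0$. Otherwise, counting the deleted edges of a fixed spanning tree gives $\mathbb E\,k(I^+)\leqslant4$. By Lemma 5, $k(I^+)\leqslant2R_0$ except with probability $n^{-3}$. The square thus contributes $O(R_0\nu/n)$, and the total for this type is $O(R_0\nu)$.

The lemma follows from $N^2R_0=O(\log^8n)$. $\square$

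We now combine Lemmas 3 and 8. The term $n\log m\log^{11}n$ is $O(n\log^{12}n)$ if $m\leqslant n^2$, and is $O(m)$ otherwise. This gives our main result.

**Theorem 9.** *For every connected multigraph with an even number of vertices and distinct edge weights, the algorithm of Section 2 finds a minimum range balanced cut. If the weights are in random order, its expected time is $O(m+\nu n\log^{12}n)$.*

### 3.3. Results for well-connected graphs

We next estimate $\nu$. Part (a) below uses the usual degree bound for contraction [13], refined by counting small cuts in the manner of [8].

**Lemma 10.** (a) *If $G$ has a $\lambda$-edge-connected subgraph with more than $n/2$ vertices, then $\nu\leqslant(3n)^{1/\lceil\lambda/2\rceil}$.*

(b) *If every halving set has at least $\beta$ edges, then $\nu\leqslant3\max\{1,n/\beta\}$.*

**Proof.** Write $x=\exp(-t)$.

(a) Put $\mu=\lceil\lambda/2\rceil$. Run the process of Section 3.1 on the subgraph, and let $f=F-1$. A halving set disconnects the subgraph, so $\pi(x)\leqslant f(t)$.

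If $\lambda$ is even or $\lambda=1$, then $W\geqslant\mu(K-1)$, and (1) gives $f(t)\leqslant nx^\mu$.

Suppose that $\lambda=2\mu-1\geqslant3$. Let $Y(t)$ be the number of components left by exactly $\lambda$ edges. Then $W\geqslant\mu(K-1)-Y/2$. Minimum cuts of odd size do not cross, so there are at most $2n$ cuts with $\lambda$ edges [2]. Each has two sides, whence $\mathbb E\,Y(t)\leqslant4n\exp(-\lambda t)$. By (1),
$$\bigl(\exp(\mu t)f(t)\bigr)'\leqslant2n\exp(-(\mu-1)t),$$
and integration gives $f(t)\leqslant3nx^\mu$.

In all cases, $\pi(x)\leqslant\min\{1,3nx^\mu\}\leqslant(3n)^{1/\mu}x$.

(b) Run the process on $G$. If the missing edges halve $G$, then so do the $W(t)$ edges between components. Hence $\pi(x)\leqslant\mathbb E\,W(t)/\beta$. For $t\geqslant1$, convexity and the case $\lambda=1$ above give
$$\mathbb E\,W(t)=-F'(t)\leqslant F(t-1)-1\leqslant3nx .$$
For $t<1$, we have $\pi(x)\leqslant1\leqslant3x$. $\square$

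**Corollary 11.** *For weights in random order, a minimum range balanced cut of a $\lambda$-edge-connected multigraph can be found in $O(m+n^{1+1/\lceil\lambda/2\rceil}\log^{12}n)$ expected time. The expected time is $O(m+n\log^{12}n)$ if $\lambda=\Omega(\log n)$, or if every vertex set $X$ with $|X|\leqslant n/2$ is left by $\Omega(|X|)$ edges.*

**Proof.** Apply Theorem 9 and Lemma 10. In the last case, summing over the components shows that every halving set has $\Omega(n)$ edges. $\square$

In particular, replace each edge of an arbitrary connected graph by $\lceil\log_2n\rceil$ copies with independent uniform weights. All cut values are multiplied by the same factor, and an iteration of the heuristic on the new graph takes $O(m\log n+n\log^{12}n)$ expected time. This modification may change the distribution of the cut returned.

## 4. Lower bound for arbitrary weights

Randomized SETH asserts that for every $\varepsilon>0$ there is a $k$ such that no bounded-error algorithm solves $k$-SAT with $v$ variables in $O(2^{(1-\varepsilon)v})$ time. We use the following case of the Direct-OR theorem of [1].

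> Under SETH, for every $\varepsilon>0$ there is a constant $c$ such that the following problem cannot be solved in $O(N^{2-\varepsilon})$ time. Given $N$ subset sum instances, each with target $O(N)$ and at most $c\log N$ items, decide whether at least one has a solution.

This theorem is proved by a reduction, so it applies to randomized algorithms under randomized SETH. We shall place all $N$ instances on a single cycle with nearly $N$ vertices.

**Theorem 12.** *Assume randomized SETH, and let $\varepsilon>0$. No algorithm finds a minimum range balanced cut in $O(n^{2-\varepsilon})$ expected time for all distinct integer weights of $O(\log n)$ bits. This holds when $G$ is restricted to be a cycle, and also when $G$ is restricted to be a cycle with each edge replaced by $\lceil\log_2n\rceil$ parallel edges.*

**Proof.** Let the instances be $(Z_i,T_i)$, where $T_i\leqslant T=O(N)$ and $|Z_i|\leqslant\kappa=O(\log N)$. Discard all items larger than $T$, so that the total $s_i$ of $Z_i$ is at most $\kappa T$. Put
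$$n=2N(\kappa+2)^2+2(\kappa+1)T=O(N\log^2N).$$
Form $Z_i'$ by adding to $Z_i$ the two positive items $n/2-T_i$ and $n/2-s_i+T_i$. The total of $Z_i'$ is $n$. The two new items have sum $n-s_i>n/2$, so every partition into equal halves separates them. Hence $n/2\in\Sigma(Z_i')$ if and only if $T_i\in\Sigma(Z_i)$.

Number the edges of the $n$-cycle by the residues modulo $n$. Let $S_i$ be the set of partial sums of $Z_i'$, taken in any order and reduced modulo $n$. Deleting any translate of $S_i$ leaves paths whose numbers of vertices are exactly the items of $Z_i'$.

We choose pairwise disjoint translates $S_i+\rho_i$ one after another. At each stage at most $N(\kappa+2)$ edges are occupied, so at most $N(\kappa+2)^2\leqslant n/2$ shifts are forbidden. A random shift therefore succeeds with probability at least $1/2$, and it can be checked in $O(\kappa)$ time with a table of occupied edges. All translates are found in $O(n)$ expected time.

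Give color $i$ to the edges of $S_i+\rho_i$, and give every remaining edge a new color of its own. Parallel copies, if required, inherit the color. Enumerate the resulting $m$ edges, and give the $j$th edge the weight $2mi+j$, where $i$ is its color. An edge set then has range less than $m$ if and only if it is monochromatic.

Every cut uses at least two edges of the underlying cycle. A monochromatic balanced cut therefore has a color $i\leqslant N$, and one of color $i$ exists exactly when $n/2\in\Sigma(Z_i')$. Thus the minimum range is less than $m$ if and only if some instance has a solution. We may assume $\varepsilon<1$. An $O(n^{2-\varepsilon})$ time algorithm would then decide the given instances in $O(N^{2-\varepsilon/2})$ expected time, contradicting the Direct-OR theorem. $\square$

The second family in Theorem 12 has edge connectivity $2\lceil\log_2n\rceil$. By Corollary 11, shuffling the weights of these hard instances makes them solvable in $O(n\log^{12}n)$ expected time.

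## 5. Conclusion

The random weights in the heuristic of [5] were introduced to relate the range of a cut to its size. We have shown that they also speed up the search for a balanced cut. On graphs of logarithmic edge connectivity, the problem takes near-linear expected time for weights in random order, whereas randomized SETH excludes $O(n^{2-\varepsilon})$ time for arbitrary weights. Our results concern the cost of an iteration and give no guarantee on the size of the cut that it returns.

Two questions remain. The first is whether random weights allow $O(m+n^{2-\varepsilon})$ expected time on every graph without replicating edges. By Lemma 10(b), only graphs with very small halving sets need to be considered. The second is how far the logarithmic factors can be reduced. Eight of the twelve come from the analysis in Section 3, which we have not tried to optimize.
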